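\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large Uniform Wasserstein quantisation by self-similarity}\\[0.6em]
{\normalsize Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We give a short proof of Gw\'o\'zd\'z's theorem on Steinerberger's Wasserstein
transport problem. The theorem states that, for \(d\ge2\) and all \(N\in\N\), the
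cube \([0,1]^d\) can be divided into \(N\) sets of equal volume so that the
\(n\)th set lies within distance \(6\sqrt d\,N^{-1/d}\) of the \(n\)th term of the
dyadic digital sequence. In a suitable norm, the odd-indexed terms and the
even-indexed terms of this sequence are two similar copies of the whole
sequence, with ratio \(2^{-1/d}\). The theorem follows from this observation by one induction,
whose step is the triangle inequality. The proof is self-contained and gives
the smaller radius
\[
(2\sqrt d+3)\,N^{-1/d}.
\]
\end{abstract}

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49Q22, 11K38, 11K31.\\
\textbf{Keywords.} Wasserstein distance, transport partitions, digital sequences, self-similarity.

\section{Introduction}\label{sec:introduction}

\subsection{Steinerberger's problem}
Problem 47 in Steinerberger's list \cite{Steinerberger} concerns how well all
the prefixes of one infinite sequence can approximate Lebesgue measure
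\(\lambda_d\) on \(Q:=[0,1]^d\). For a sequence \((x_n)\subset Q\) and
\(1\le p\le\infty\), put
\[
\mu_N:=\frac1N\sum_{n=1}^N\delta_{x_n},\qquad
W_p(\mu_N,\lambda_d):=\inf_\pi\,\bigl\|\,|x-y|\,\bigr\|_{L^p(\pi)},
\]
where \(\pi\) ranges over the couplings of \(\mu_N\) and \(\lambda_d\), and
\(|\cdot|\) is the Euclidean norm. The problem asks for a sequence such that
\begin{equation}\label{eq:problem}
\sup_{N\in\N}\,N^{1/d}\,W_p(\mu_N,\lambda_d)<\infty.
\end{equation}
Gw\'o\'zd\'z \cite{Gwozdz} proved that the following sequence has this property
for all \(d\ge2\) and all \(p\). We write the binary expansion of an integer
\(m\ge0\) as \(m=\sum_{i\ge0}\beta_i(m)2^i\), with \(\beta_i(m)\in\{0,1\}\).

\begin{definition}[Dyadic digital sequence]\label{def:sequence}
For \(n\ge1\), let \(x_n\in[0,1)^d\) be the point with coordinates
\begin{equation}\label{eq:sequence}
x_{n,j}:=\sum_{k=0}^\infty\beta_{dk+j-1}(n-1)\,2^{-(k+1)}\qquad(1\le j\le d).
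\end{equation}
\end{definition}

\noindent This agrees with \cite[Definition 1.1]{Gwozdz}, because
\(\beta_{dk}(m),\dots,\beta_{dk+d-1}(m)\) are the bits of the \(k\)th digit of
\(m\) in base \(2^d\).

\subsection{Main results}
We denote the open Euclidean ball by \(B(x,r)\). A \emph{rectangle} is a product
of \(d\) intervals of the form \([a,b)\).

\begin{theorem}[Prefix transport partition]\label{thm:main}
Let \(d\ge2\) and \(N\in\N\), and let \((x_n)\) be given by \eqref{eq:sequence}.
Then \([0,1)^d\) has a partition into rectangles \(A_1,\dots,A_N\) with
\[
\lambda_d(A_n)=\frac1N,\qquad
A_n\subset B\bigl(x_n,(2\sqrt d+3)\,N^{-1/d}\bigr)\qquad(1\le n\le N).
\]
\end{theorem}

\noindent Since \(2\sqrt d+3<6\sqrt d\) and \(Q\setminus[0,1)^d\) is a null set,
this contains the main theorem of Gw\'o\'zd\'z \cite[Theorem 1.2]{Gwozdz}, in
which the \(A_n\) are Borel sets and the radius is \(6\sqrt d\,N^{-1/d}\).

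\begin{corollary}[Wasserstein bounds for all \(p\)]\label{cor:all_p}
For the same sequence, and for all \(d\ge2\), \(N\in\N\) and \(1\le p\le\infty\),
\[
W_p(\mu_N,\lambda_d)\le(2\sqrt d+3)\,N^{-1/d}.
\]
\end{corollary}
\begin{proof}
Combine Theorem \ref{thm:main} with Lemma \ref{lem:criterion}.
\end{proof}

\begin{remark}[Sharpness of the exponent]
It is well known that no \(N\) points achieve a better order. Let \(\omega_d\) be
the volume of the unit ball. Any \(N\) balls of radius \((2\omega_dN)^{-1/d}\)
leave at least half of \(Q\) uncovered, so
\(W_p(\mu_N,\lambda_d)\ge W_1(\mu_N,\lambda_d)\ge\frac12(2\omega_dN)^{-1/d}\).
\end{remark}

\subsection{Related work}
When the points may depend on \(N\), the rate \(N^{-1/d}\) belongs to classical
quantisation theory (see \cite{GrafLuschgy}). For badly approximable Kronecker
sequences on the torus of dimension \(d\ge2\), the analogue of
\eqref{eq:problem} is due to Brown--Steinerberger
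\cite[Theorem 5]{BrownSteinerberger} for \(p=2\) and to Borda--Giannoni
\cite[Theorem 1]{BordaGiannoni} for all finite \(p\). The latter estimate loses
a power of \(\log N\) at \(p=\infty\).

The closest work is \cite{Gwozdz}, which contains the only earlier proof of
the partition theorem that we know. There, the cube is cut along the
coordinates in turn, in proportion to the numbers of points in the
corresponding dyadic cells. Such cuts go back to Ajtai--Koml\'os--Tusn\'ady
\cite{AKT}, and recursive bisection into \(N\) rectangles of equal volume is also
used in stratified sampling \cite{Wessing}. The description of van der
Corput-type sequences by iterated similarities appears in Infusino--Vol\v ci\v c
\cite{InfusinoVolcic} (see also Ferizovi\'c \cite{Ferizovic}), and the
principle that a system of contractions also contracts a transport distance is
due to Hutchinson \cite{Hutchinson}. Our norm is the \(d\)-dimensional form of
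the familiar fact that half a sheet of A4 paper is similar to the whole sheet.
We borrow these ideas, but the proof of Theorem \ref{thm:main} uses no result
from these papers.

\subsection{Proof strategy}
We cut the cube into two slabs of volumes \(\lceil N/2\rceil/N\) and
\(\lfloor N/2\rfloor/N\), and fill them with affine copies of the partitions for
\(\lceil N/2\rceil\) and \(\lfloor N/2\rfloor\) points. The two affine maps are
within \(1/(2N)\) of the similarities that generate the sequence. The old
radius is therefore multiplied by \(2^{-1/d}\) and then increased by at most \(1/(2N)\).

Unfolding this recursion gives the same cuts as in \cite{Gwozdz}, down to the
level at which that construction stops. The simplification lies in the
estimate. In \cite[Section 2.3]{Gwozdz}, the displacement of a cut is a counting
error divided by a cross-sectional area. That area depends on all previous
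displacements, so side lengths and displacements have to be controlled together
by nested inductions. Here, the only cut that we estimate is a cut of the unit
cube, and all previous errors pass through an exact similarity. We thus need
no counts in dyadic cubes, no bounds on side lengths or cross-sections, and no
separate argument for small \(N\).

Section \ref{sec:partitions} contains the proof, and Appendix \ref{app:one}
comments on the case \(d=1\).

\section{Transport partitions}\label{sec:partitions}

From now on, we write \(Q_0:=[0,1)^d\) and \(e_1:=(1,0,\dots,0)\).

\subsection{A partition criterion for \texorpdfstring{$W_p$}{Wp}}
The following standard fact (compare \cite[Lemma 2.1]{Gwozdz}) is needed only
for Corollary \ref{cor:all_p}.

\begin{lemma}[From partitions to couplings]\label{lem:criterion}
If Borel sets \(A_n\subset B(x_n,r)\), \(1\le n\le N\), of volume \(1/N\) partition
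\(Q_0\), then \(W_p(\mu_N,\lambda_d)\le r\) for all \(1\le p\le\infty\).
\end{lemma}
\begin{proof}
The map that equals \(x_n\) on \(A_n\) pushes \(\lambda_d\) forward to \(\mu_N\) and
moves no point by more than \(r\).
\end{proof}

\subsection{Dyadic similarities}
For \(\eps\in\{0,1\}\) and \(y\in\R^d\), let
\[
T_\eps(y):=\Bigl(\frac{\eps+y_d}{2},\,y_1,\dots,y_{d-1}\Bigr).
\]
We set \(\theta:=2^{-1/d}\) and measure distances in the norm
\[
\|z\|:=\bigl|(z_1,\theta z_2,\dots,\theta^{d-1}z_d)\bigr|.
\]
The weights lie between \(\theta^{d-1}=1/(2\theta)\) and \(1\), so
\begin{equation}\label{eq:norms}
\|z\|\le|z|\le2\theta\,\|z\|.
\end{equation}

\begin{lemma}[Self-similarity]\label{lem:similarity}
For \(\eps\in\{0,1\}\), \(n\ge1\) and \(x,y\in\R^d\), we have
\[
x_{2n-1+\eps}=T_\eps(x_n),\qquad \|T_\eps(y)-T_\eps(x)\|=\theta\,\|y-x\|.
\]
\end{lemma}
\begin{proof}
If \(n-1\) has bits \(\beta_0,\beta_1,\dots\), then \(2(n-1)+\eps\) has bits
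\(\eps,\beta_0,\beta_1,\dots\). By \eqref{eq:sequence}, the first coordinate of
\(x_{2n-1+\eps}\) is the binary fraction
\(0.\eps\beta_{d-1}\beta_{2d-1}\ldots=(\eps+x_{n,d})/2\). For \(j\ge2\), its \(j\)th
coordinate is \(0.\beta_{j-2}\beta_{d+j-2}\ldots=x_{n,j-1}\). This is the first
identity. For the second, put \(z:=y-x\). Since \(1/2=\theta^d\),
\[
\|T_\eps(y)-T_\eps(x)\|
=\bigl|(\theta^dz_d,\theta z_1,\dots,\theta^{d-1}z_{d-1})\bigr|
=\theta\,\|z\|.\qedhere
\]
\end{proof}

\subsection{Near-dyadic mass splitting}
Let us define radii \(r_k\) by
\begin{equation}\label{eq:radii}
r_0:=\sqrt d,\qquad r_k:=\theta\,r_{k-1}+2^{-k-1}\quad(k\ge1).
\end{equation}

\begin{proposition}[Rectangle partition]\label{prop:partition}
For all integers \(k\ge0\) and \(N\ge2^k\), there is a partition of \(Q_0\) into
rectangles \(A_1,\dots,A_N\) of volume \(1/N\) such that
\[
\|y-x_n\|\le r_k\qquad(1\le n\le N,\ y\in A_n).
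\]
\end{proposition}

\begin{proof}
We use induction on \(k\).

\smallskip
\noindent\textit{Base case: \(k=0\).}
Cut \(Q_0\) into \(N\) equal slabs. By \eqref{eq:norms}, we have
\(\|y-x_n\|\le\sqrt d\) for all \(y\in Q_0\).

\smallskip
\noindent\textit{Induction step: \(k-1\to k\).}
Let \(N\ge2^k\). Both \(N_0:=\lceil N/2\rceil\) and \(N_1:=\lfloor N/2\rfloor\) are
at least \(2^{k-1}\). For \(\eps\in\{0,1\}\), let
\(A^\eps_1,\dots,A^\eps_{N_\eps}\) be the partition that the induction
hypothesis provides for \(N_\eps\) points. Put \(t:=N_0/N\in(0,1)\) and
\[
F_0(y):=(t\,y_d,\,y_1,\dots,y_{d-1}),\qquad
F_1(y):=(t+(1-t)\,y_d,\,y_1,\dots,y_{d-1}).
\]
These maps send \(Q_0\) bijectively onto the complementary slabs
\([0,t)\times[0,1)^{d-1}\) and \([t,1)\times[0,1)^{d-1}\). Moreover, \(F_\eps\)
takes rectangles to rectangles and multiplies volumes by \(N_\eps/N\). Hence the sets
\[
A_{2n-1+\eps}:=F_\eps(A^\eps_n)\qquad(\eps\in\{0,1\},\ 1\le n\le N_\eps)
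\]
are rectangles of volume \(1/N\) that partition \(Q_0\). Their indices run through
\(1,\dots,N\) exactly once.

It remains to bound the distances. We have
\[
F_0(y)-T_0(y)=(t-\tfrac12)\,y_d\,e_1,\qquad
F_1(y)-T_1(y)=(t-\tfrac12)(1-y_d)\,e_1,
\]
so \(\|F_\eps(y)-T_\eps(y)\|\le|t-\frac12|\le1/(2N)\le2^{-k-1}\) for \(y\in Q_0\).
For \(y\in A^\eps_n\), Lemma \ref{lem:similarity} now gives
\[
\|F_\eps(y)-x_{2n-1+\eps}\|
\le\|F_\eps(y)-T_\eps(y)\|+\|T_\eps(y)-T_\eps(x_n)\|
\le2^{-k-1}+\theta\,r_{k-1}=r_k.\qedhere
\]
\end{proof}

\subsection{Proof of the allocation theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose \(k\ge0\) with \(2^k\le N<2^{k+1}\), and take the partition from
Proposition \ref{prop:partition}. Since \(d\ge2\), we have
\(2\theta\ge\sqrt2>4/3\). The recursion \eqref{eq:radii} therefore yields
\begin{equation}\label{eq:sum}
\theta^{-k}r_k=\sqrt d+\frac12\sum_{i=1}^k(2\theta)^{-i}
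<\sqrt d+\frac12\sum_{i=1}^\infty\Bigl(\frac34\Bigr)^i=\sqrt d+\frac32.
\end{equation}
By \eqref{eq:norms} and \(N<2^{k+1}\), every \(y\in A_n\) satisfies
\[
|y-x_n|\le2\theta\,r_k<(2\sqrt d+3)\,\theta^{k+1}<(2\sqrt d+3)\,N^{-1/d}.\qedhere
\]
\end{proof}

\begin{remark}[Consecutive terms]
The same proof applies to any \(N\) consecutive terms \(x_{s+1},\dots,x_{s+N}\),
with the same radius. Indeed, for \(N\ge2\), the odd-indexed and even-indexed
terms of such a block are the images under \(T_0\) and \(T_1\) of two blocks of
consecutive terms. Their lengths \(N_0,N_1\) are \(\lceil N/2\rceil\) and
\(\lfloor N/2\rfloor\) in some order, so the induction can be run for all
\(s\ge0\) at once.
\end{remark}

\appendix
\section{The one-dimensional obstruction}\label{app:one}

The assumption \(d\ge2\) enters only through the inequality in \eqref{eq:sum}.
For \(d=1\), the points \eqref{eq:sequence} form the van der Corput sequence and
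\(2\theta=1\). We then have \(r_k=(k+2)2^{-k-1}\), and the argument gives
\[
W_\infty(\mu_N,\lambda_1)\le\frac{2+\log_2N}{N}.
\]
Some unbounded factor is necessary. Graham \cite[Theorem 3]{Graham} showed
that the empirical measures of any sequence in \(\R/\Z\) are at \(W_1\)-distance
at least \(c\sqrt{\log N}/N\) from the uniform measure for some \(c>0\) and
infinitely many \(N\). As noted in \cite[Appendix A]{Gwozdz}, this bound passes
to \([0,1]\) because the quotient map is \(1\)-Lipschitz. Hence
\eqref{eq:problem} fails for every sequence and every \(p\) when \(d=1\).

\end{document}
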